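\documentclass[10pt,technote,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bN}{\boldsymbol{N}}

\title{On the Outer Bound for Layered Erasure Interference Channels
without CSI at Transmitters: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Zhu's outer bound for the two-user layered erasure
interference channel with i.i.d.\ fading and channel state information~(CSI) at the receivers only. All six
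families of weighted bounds are obtained, for any number of layers and any fading laws, from Fano's
inequality, a count of bits, and the chain rule over a random set of time instants. The proof needs neither a
Marton-type expansion nor the capacity theorem for the Z-interference channel. Combined with a known inner
bound, the same inequalities determine the capacity region of the symmetric single-layer channel with
independent links under moderate interference. This shows that the outer bound is not always tight.
\end{abstract}

\section{Introduction}
The layered erasure model of Tse and Yates~\cite{TseYates} describes fading by letting a random number of the
most significant bits of a signal survive. They used it to study broadcast channels whose transmitter has no
channel state information~(CSI). For interference channels under the same assumption, Zhu and
Guo~\cite{ZhuGuo} found the capacity region when one cross link is absent (the Z-channel), and Vahid
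\emph{et al.}~\cite{Vahid} treated the symmetric channel with a single layer. Zhu~\cite{Zhu} gave an outer
bound for the general two-user channel, made of six families of weighted sum-rate constraints.

The only earlier proof of this bound that we know is the one in~\cite{Zhu}. It takes two of the six families
from the Z-channel theorem of~\cite{ZhuGuo}. For the other four, it reduces differences of mutual informations
to single-letter form by a Marton-type expansion, also from~\cite{ZhuGuo}. This is done three times, with
three sets of auxiliary variables that mix past and future outputs. The resulting conditional entropies are
then evaluated layer by layer.

We prove the whole bound without these steps. The main task is to compare a weighted average of two entropies
with a third, where each is the entropy of the same codeword under a different fading law. We realize the
weight as the bias of a coin that is tossed at every time instant. This bounds the weighted average by the
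entropy under a single new fading law, and two fading laws can be compared by counting bits. The ingredients
are classical and are credited in Remark~\ref{rem:credit}. As a by-product, we obtain a converse that meets the
inner bound of~\cite{Vahid} for the symmetric single-layer channel with independent links and moderate
interference, a case left open in~\cite{Vahid,Zhu}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the outer bound.
Section~\ref{sec:moderate} presents the by-product, which is proved in the Appendix. Section~\ref{sec:proof}
contains the complete proof of the outer bound and does not depend on Section~\ref{sec:moderate}.
Section~\ref{sec:conclude} concludes.

\section{Model and Notations}\label{sec:model}
For $x\in\mathbb{F}_2^q$ and $0\le m\le q$, let $x^m$ denote the first (most significant) $m$ bits of $x$.
Vectors of different lengths are added modulo~2 after padding the shorter one with leading zeros. At time $i$,
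users~1 and~2 send $W[i]$ and $X[i]$ in $\mathbb{F}_2^q$. With the time index omitted, receivers~1 and~2 observe
\begin{align}\label{eq:channel}
  Y = W^{N_{11}}\oplus X^{N_{21}}, \qquad Z = W^{N_{12}}\oplus X^{N_{22}}.
\end{align}
The state $S=(N_{11},N_{12},N_{21},N_{22})\in\{0,\dots,q\}^4$ is independent and identically
distributed~(i.i.d.) over time. The two messages are uniform, and the messages and the state sequence are
mutually independent. Each codeword depends only on its own message, and each receiver knows the states of its
two incoming links. The capacity region $\mathcal{C}$ is the closure of the set of rate pairs achievable with
vanishing average error probability. In~\cite{Zhu} the four components of $S$ are also independent. We need
that assumption only in Section~\ref{sec:moderate} and the Appendix.

A \emph{level} is a random variable $N$ with values in $\{0,\dots,q\}$. We write $\Fb_N(l)=\PP(N\ge l)$. Sums
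over $l$ run from $1$ to $q$, so $\E N=\sum_l \Fb_N(l)$. With $[u]^+=\max(u,0)$, define the levels
\begin{align*}
  K_1&=[N_{11}-N_{21}]^+, & L_1&=[N_{21}-N_{11}]^+,\\
  K_2&=[N_{22}-N_{12}]^+, & L_2&=[N_{12}-N_{22}]^+.
\end{align*}
Thus $K_k$ and $L_k$ count the desired and the interfering bits that reach receiver $k$ without collision.
Boldface denotes a block of $n$ time instants. For example, $\bX=(X[1],\dots,X[n])$, and $\bX^N$ consists of
the first $N[i]$ bits of $X[i]$ for $i=1,\dots,n$. Entropies are in bits.

\section{Main Results}\label{sec:main}
For $l=1,\dots,q$, put
\begin{subequations}\label{eq:abc}
\begin{align}
  \alpha_1(l)&=\Fb_{N_{21}}(l)-\Fb_{L_1}(l),\\
  \beta_1(l)&=\big[\Fb_{N_{22}}(l)-\Fb_{L_1}(l)\big]^+,\\
  \gamma_1(l)&=\big[\Fb_{K_2}(l)-\Fb_{L_1}(l)\big]^+,
\end{align}
\end{subequations}
and define
\begin{subequations}\label{eq:B}
\begin{align}
  \B_{1a}(\omega)&=\E N_{11}+\omega\E L_1+\sum_l[\omega\beta_1(l)-\alpha_1(l)]^+,\\
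  \B_{1b}(\omega)&=(1-\omega)\E N_{11}+\omega\E N_{21}+\sum_l[\omega\gamma_1(l)-\alpha_1(l)]^+
     +\omega\sum_l\max\big(\Fb_{K_1}(l),\Fb_{N_{12}}(l)\big),\label{eq:Bb}\\
  \B_{1c}(\omega,\mu)&=\E N_{11}+\omega\E L_1+\sum_l[\omega\gamma_1(l)-\alpha_1(l)]^+
     +\sum_l\max\big(\mu\Fb_{N_{11}}(l),\omega\Fb_{N_{12}}(l)\big).
\end{align}
\end{subequations}
Interchanging the indices $1$ and $2$ throughout~\eqref{eq:abc} and~\eqref{eq:B} defines $\B_{2a}$, $\B_{2b}$
and $\B_{2c}$. The following is Theorem~1 of~\cite{Zhu}.\footnote{In~\cite{Zhu}, definition~\eqref{eq:Bb} is
printed with ``$\le$'' in place of ``$=$''.}

\begin{theorem}\label{thm:main}
Every $(R_1,R_2)$ in the capacity region $\mathcal{C}$ of channel~\eqref{eq:channel} satisfies, for all
$0\le\mu\le\omega\le1$,
\begin{align*}
  R_1+\omega R_2&\le\B_{1a}(\omega), & R_2+\omega R_1&\le\B_{2a}(\omega),\\
  R_1+\omega R_2&\le\B_{1b}(\omega), & R_2+\omega R_1&\le\B_{2b}(\omega),\\
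  (1+\mu)R_1+\omega R_2&\le\B_{1c}(\omega,\mu), & (1+\mu)R_2+\omega R_1&\le\B_{2c}(\omega,\mu).
\end{align*}
\end{theorem}

Two remarks relate the proof in Section~\ref{sec:proof} to earlier work.

\begin{remark}
For $\B_{1b}$ and $\B_{1c}$ we start from the same consequences of Fano's inequality as~\cite{Zhu}, with the
same weights. The saving lies in how the resulting entropies are compared. The intermediate level $T$ in the
proof of Lemma~\ref{lem:coin} replaces the Marton-type expansion, its auxiliary variables, and the
layer-by-layer computation of~\cite[Appendix~B]{Zhu}. In addition, the input randomization
of~\cite[Lemma~2]{Zhu} becomes a count of output bits, and the Z-channel bound $\B_{1a}$ follows by one
substitution in an inequality that is needed for $\B_{1c}$ anyway.
\end{remark}

\begin{remark}\label{rem:credit}
The alignment of levels below is the standard quantile coupling, also used in~\cite{ZhuGuo,Zhu}. The chain rule
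step~\eqref{eq:chain} is the usual proof of the inequalities of Han and Shearer~\cite{Han,Shearer};
see~\cite{Radhakrishnan}. For general submodular functions, the corresponding fact is the concavity of the
multilinear extension along nonnegative directions~\cite{CCPV}. With one layer it is essentially the
conditional entropy leakage lemma of~\cite{Vahid}, where thinning by independent coins also appears. Building
an auxiliary level from weighted tail probabilities goes back to the channel enhancement of~\cite{TseYates},
whose broadcast converse corresponds to the special case~\eqref{eq:two}.
\end{remark}

\section{More Discussion: Moderate Interference with One Layer}\label{sec:moderate}
Let $q=1$, and let the four links be independent with
\begin{align}\label{eq:symmetric}
  \PP(N_{11}=1)=\PP(N_{22}=1)=p_d,\qquad \PP(N_{12}=1)=\PP(N_{21}=1)=p_c.
\end{align}
The interference is called moderate if $0<p_d-p_c<p_dp_c$. The capacity region outside this range was found
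in~\cite{Vahid}. Inside it, the inner bound of~\cite{Vahid} does not meet the outer bounds
of~\cite{Vahid,Zhu}. The inequalities of Section~\ref{sec:proof}, added with different weights, close the gap.

\begin{theorem}\label{thm:moderate}
Suppose that $q=1$, that the links are independent and satisfy~\eqref{eq:symmetric}, and that
$0<p_d-p_c<p_dp_c$. Put $t=(p_d-p_c)/(p_dp_c)$ and $\lambda=1+t(1-t)$. Then $\mathcal{C}$ is the set of pairs
$(R_1,R_2)\in[0,p_d]^2$ such that
\begin{align}\label{eq:region}
  \max(\lambda R_1+R_2,\;R_1+\lambda R_2)\le\lambda p_d+p_c(1-p_d).
\end{align}
\end{theorem}

The proof is in the Appendix. As an example, take $p_d=3/4$ and $p_c=1/2$. Then $\lambda=11/9$, and the sum
capacity is $15/16$. On the other hand, for $k=1,2$,
\begin{align*}
  \B_{ka}=\frac{6+\omega+[5\omega-3]^+}{8},\qquad
  \B_{kb}=\frac{3+\omega}{4},\qquad
  \B_{kc}=\frac{6+\omega}{8}+\max\Big(\frac{3\mu}{4},\frac{\omega}{2}\Big).
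\end{align*}
The first two are at least $(1+\omega)/2$. The third is at least $(1+\mu+\omega)/2$, because the maximum is at
least $\mu/2+\omega/6$. Hence the pair $(1/2,1/2)$ satisfies every constraint of Theorem~\ref{thm:main} but
lies outside $\mathcal{C}$. The question in~\cite{Zhu} of whether Theorem~\ref{thm:main} is always tight thus
has a negative answer.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Preliminary Lemmas}
Let $\bX$ be a random block in $(\mathbb{F}_2^q)^n$ with any distribution. For a level $N$, let $\bN$ consist
of $n$ i.i.d.\ copies of $N$, independent of $\bX$, and put
\begin{align*}
  h_X(N)=\frac1n H\big(\bX^N\,\big|\,\bN\big).
\end{align*}
Each value of $\bN$ selects a set of bits of $\bX$, and $nh_X(N)$ is the average entropy of the selected bits.
So $h_X(N)$ depends on $N$ only through its law, and $h_X(0)=0$. For the same reason, the conditioning on $\bN$
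may be replaced by conditioning on any variable that determines $\bN$ and is independent of $\bX$.

We may therefore choose the joint law of two levels $M$ and $N$ freely when comparing $h_X(M)$ with $h_X(N)$.
To \emph{align} them, take $\Lambda$ uniform on $(0,1)$, let $M$ be the number of $l\in\{1,\dots,q\}$ with
$\Lambda\le\Fb_M(l)$, and define $N$ likewise from the same $\Lambda$. Then $M\ge l$ exactly when
$\Lambda\le\Fb_M(l)$. Thus both laws are preserved, and
\begin{align}\label{eq:align}
  \PP(N<l\le M)=\big[\Fb_M(l)-\Fb_N(l)\big]^+.
\end{align}

\begin{lemma}\label{lem:count}
For any levels $M$ and $N$,
\begin{align*}
  h_X(M)-h_X(N)\le\sum_l\big[\Fb_M(l)-\Fb_N(l)\big]^+.
\end{align*}
In particular, $h_X(M)\le\E M$.
\end{lemma}
\begin{IEEEproof}
Align $M$ and $N$, independently at each time. The expected number of bits that are in $\bX^M$ but not in
$\bX^N$ is $n\sum_l\PP(N<l\le M)$, and each of them adds at most $1$ to the entropy. Now use~\eqref{eq:align}.
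\end{IEEEproof}

\begin{lemma}\label{lem:coin}
For any levels $L$, $M$, $N$ and any $\omega\in[0,1]$,
\begin{align}\label{eq:three}
  \omega h_X(M)+(1-\omega)h_X(L)-h_X(N)
  \le\sum_l\Big[\Fb_L(l)+\omega\big[\Fb_M(l)-\Fb_L(l)\big]^+-\Fb_N(l)\Big]^+.
\end{align}
\end{lemma}
\begin{IEEEproof}
Independently at each time, align $L$ and $M$ and toss a fresh coin that shows heads with probability
$\omega$. Let $T=\max(L,M)$ on heads and $T=L$ on tails. By~\eqref{eq:align},
\begin{align*}
  \Fb_T(l)=\Fb_L(l)+\omega\big[\Fb_M(l)-\Fb_L(l)\big]^+.
\end{align*}
By Lemma~\ref{lem:count}, the right side of~\eqref{eq:three} is therefore at least $h_X(T)-h_X(N)$. It remains
to show that $h_X(T)\ge\omega h_X(M)+(1-\omega)h_X(L)$.

Fix the values of all $L[i]$ and $M[i]$. Write $V=\bX^L$, and let $A_i$ be the first $M[i]$ bits of $X[i]$. If
heads occur at the set of times $J$, then $\bX^T$ consists of the bits of $V$ and $(A_i)_{i\in J}$. For each
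fixed $J$, the chain rule and the fact that conditioning reduces entropy give
\begin{align}\label{eq:chain}
  H\big(V,(A_i)_{i\in J}\big)\ge H(V)+\sum_{i\in J}H(A_i\,|\,V,A_1,\dots,A_{i-1}).
\end{align}
Each $i$ lies in $J$ with probability $\omega$. So the average of the right side over $J$ is
\begin{align*}
  H(V)+\omega H(A_1,\dots,A_n\,|\,V)\ge(1-\omega)H(V)+\omega H(A_1,\dots,A_n).
\end{align*}
Since $(A_1,\dots,A_n)=\bX^M$, averaging over the levels and dividing by $n$ finishes the proof.
\end{IEEEproof}

We record one special case. Take $L=0$ and the weight $\mu/\omega$ in Lemma~\ref{lem:coin}, multiply by
$\omega$, and add $\omega\E N$ to both sides. For $0\le\mu\le\omega$ this gives
\begin{align}\label{eq:two}
  \mu h_X(M)+\omega\big(\E N-h_X(N)\big)\le\sum_l\max\big(\mu\Fb_M(l),\omega\Fb_N(l)\big),
\end{align}
the case $\omega=0$ being trivial. All of the above applies equally to the function $h_W$ of a block $\bW$.

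\subsection{Proof}
Let $\bW$ and $\bX$ be the codewords of a code of length $n$, so that $\bW$, $\bX$ and $\bS$ are independent.
Put
\begin{align*}
  r_1=\frac1n I(\bW;\bY\,|\,\bS),\qquad r_2=\frac1n I(\bX;\bZ\,|\,\bS).
\end{align*}
By Fano's inequality, $R_k\le r_k+o(1)$ along any sequence of codes that achieves $(R_1,R_2)$. It thus suffices
to prove the bounds for $(r_1,r_2)$, and by symmetry only $\B_{1a}$, $\B_{1b}$ and $\B_{1c}$.

At receiver~1 we have
\begin{subequations}\label{eq:rx1}
\begin{align}
  r_1&\le\E N_{11}+h_X(L_1)-h_X(N_{21}),\label{eq:r1L}\\
  r_1&\le\E N_{21}+h_W(K_1)-h_X(N_{21}),\label{eq:r1K}\\
  r_1&\le h_W(N_{11}).\label{eq:r1direct}
\end{align}
\end{subequations}
Indeed, $r_1=\frac1nH(\bY|\bS)-h_X(N_{21})$. The output $Y$ consists of $X^{L_1}$ followed by $N_{11}$ further
bits, which gives~\eqref{eq:r1L}. It also consists of $W^{K_1}$ followed by $N_{21}$ further bits, which
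gives~\eqref{eq:r1K}. Finally, $nr_1\le I(\bW;\bY|\bX,\bS)=nh_W(N_{11})$ by independence. The counterparts
of~\eqref{eq:r1K} and~\eqref{eq:r1direct} at receiver~2 are
\begin{subequations}\label{eq:rx2}
\begin{align}
  r_2&\le h_X(K_2)+\E N_{12}-h_W(N_{12}),\label{eq:r2K}\\
  r_2&\le h_X(N_{22}).\label{eq:r2direct}
\end{align}
\end{subequations}

Let $M$ be any level. Add~\eqref{eq:r1L} and~\eqref{eq:r1K} with weights $1-\omega$ and $\omega$, add
$\omega h_X(M)$ to both sides, and apply Lemma~\ref{lem:coin} with $L=L_1$ and $N=N_{21}$. This yields
\begin{align}
  r_1+\omega h_X(M)&\le(1-\omega)\E N_{11}+\omega\E N_{21}+\omega h_W(K_1)+\Phi(M)\label{eq:fine}\\
  &\le\E N_{11}+\omega\E L_1+\Phi(M),\label{eq:coarse}
\end{align}
where
\begin{align*}
  \Phi(M)=\sum_l\Big[\omega\big[\Fb_M(l)-\Fb_{L_1}(l)\big]^+-\alpha_1(l)\Big]^+.
\end{align*}
Step~\eqref{eq:coarse} uses $h_W(K_1)\le\E K_1$ and $N_{21}+K_1=N_{11}+L_1$. The inner bracket in $\Phi(M)$
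equals $\beta_1(l)$ for $M=N_{22}$ and $\gamma_1(l)$ for $M=K_2$.

\emph{Bound $\B_{1a}$.} By~\eqref{eq:r2direct} and~\eqref{eq:coarse} with $M=N_{22}$,
\begin{align*}
  r_1+\omega r_2\le\E N_{11}+\omega\E L_1+\Phi(N_{22})=\B_{1a}(\omega).
\end{align*}

\emph{Bound $\B_{1b}$.} By~\eqref{eq:r2K} and~\eqref{eq:fine} with $M=K_2$,
\begin{align*}
  r_1+\omega r_2\le(1-\omega)\E N_{11}+\omega\E N_{21}+\Phi(K_2)
   +\Big\{\omega h_W(K_1)+\omega\big(\E N_{12}-h_W(N_{12})\big)\Big\}.
\end{align*}
By~\eqref{eq:two} with $\mu=\omega$, the expression in braces is at most the last term of $\B_{1b}(\omega)$.

\emph{Bound $\B_{1c}$.} By~\eqref{eq:r1direct}, \eqref{eq:r2K} and~\eqref{eq:coarse} with $M=K_2$,
\begin{align*}
  (1+\mu)r_1+\omega r_2\le\E N_{11}+\omega\E L_1+\Phi(K_2)
   +\Big\{\mu h_W(N_{11})+\omega\big(\E N_{12}-h_W(N_{12})\big)\Big\}.
\end{align*}
By~\eqref{eq:two}, the expression in braces is at most the last term of $\B_{1c}(\omega,\mu)$. This proves
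Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Concluding Remarks}\label{sec:conclude}
All six families in Zhu's outer bound follow from three elementary rate inequalities per receiver and one
comparison of entropies, Lemma~\ref{lem:coin}. The proof of Theorem~\ref{thm:main} uses the full lemma for only
one of the two codewords in each bound. Using it for both gives the exact converse for the symmetric
single-layer channel with independent links and moderate interference. We do not determine the capacity region
of the general channel, and we do not address Conjecture~1 of~\cite{Zhu}.

\appendix[Proof of Theorem~\ref{thm:moderate}]
Put $a=p_dp_c$, $\kappa=p_d-a$ and $\ell=p_c-a$. Then $0<t<1$ and $p_c=p_d-ta$. The levels $K_1$ and $K_2$ are
Bernoulli with mean $\kappa$, and $L_1$ is Bernoulli with mean $\ell$. We write $h_X(p)$ and $h_W(p)$ for the
values at a Bernoulli level of mean $p$.

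\emph{Converse.} Since $\kappa+(1-t)(p_d-\kappa)=p_c$, Lemma~\ref{lem:coin} with $\omega=1-t$ gives
\begin{align*}
  D_X:=(1-t)h_X(p_d)+t\,h_X(\kappa)-h_X(p_c)\le0.
\end{align*}
The same holds for $D_W$, defined with $h_W$. Add~\eqref{eq:r1L}, \eqref{eq:r1K}, \eqref{eq:r1direct},
\eqref{eq:r2K} and~\eqref{eq:r2direct} with the respective weights $1-t$, $t$, $t(1-t)$, $t$ and $1-t$. We get
\begin{align*}
  \lambda r_1+r_2
  &\le(1-t)\big(p_d+h_X(\ell)\big)+2tp_c+t(1-t)h_W(\kappa)+D_X+tD_W\\
  &\le(1-t)(p_d+\ell)+2tp_c+t(1-t)\kappa\\
  &=\lambda p_d+\ell,
\end{align*}
where the last step uses $2p_c=p_d+\ell+(1-t)a$ and $\kappa+a=p_d$. Also $r_1\le p_d$ by~\eqref{eq:r1direct}.
Symmetry and Fano's inequality complete the converse.

\emph{Achievability.} Since $\lambda>1$ and $0\le\ell<p_d$, the region in Theorem~\ref{thm:moderate} is the
convex hull of $(0,0)$, $(p_d,0)$, $(p_d,\ell)$, $(R^*,R^*)$ and their mirror images, where
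$R^*=(\lambda p_d+\ell)/(\lambda+1)$. By symmetry and time sharing, and because rates can be lowered, it is
enough to show that $(p_d,\ell)$ and $(R^*,R^*)$ lie in $\mathcal{C}$.

For the first point, both users employ codes for the binary erasure channel. Receivers~1 and~2 see the bit of
user~2 without collision with probabilities $\ell$ and $\kappa>\ell$, respectively. So both can decode user~2
at rates approaching $\ell$. Receiver~1 then cancels the interference and decodes its own message at any rate
below $p_d$.

For the second point we use~\cite[Theorem~1]{Vahid}. It states that, for this channel with
$p_d/(1+p_d)\le p_c\le p_d$, the region $\mathcal{C}$ contains the pair with $R_1=R_2$ and
\begin{align*}
  R_1+R_2=p_d+p_c-p_dp_c+\frac{p_d-p_c}{2}\cdot\frac{p_dp_c-(p_d-p_c)}{p_dp_c-(p_d-p_c)/2}.
\end{align*}
In our notation this sum is $p_d+\ell+at(1-t)/(2-t)$. Since $p_d-\ell=(1+t)a$ and $\lambda+1=(1+t)(2-t)$, we
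also have
\begin{align*}
  2R^*=p_d+\ell+\frac{\lambda-1}{\lambda+1}(p_d-\ell)=p_d+\ell+\frac{at(1-t)}{2-t}.
\end{align*}
Hence $(R^*,R^*)\in\mathcal{C}$.\hfill$\blacksquare$

\end{document}
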